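\documentclass[onecolumn,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\av}{{\bf a}}
\newcommand{\Am}{{\bf A}}
\newcommand{\Id}{{\bf I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tp}{{\sf T}}

\title{On the Restricted Isometry Property of Self Khatri-Rao Products with Dependent Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fengler and Jung proved that the centered self Khatri-Rao (KR) product of an $n\times N$ matrix with iid sub-Gaussian entries has the Restricted Isometry Property (RIP) of order $s\lesssim n^2/\log^2(eN/n^2)$. We obtain the same order, with failure probability $C\exp(-cn)$, without any independence between the columns. It suffices that the $n$ rows are independent isotropic sub-Gaussian vectors and that the product is centered by deleting the diagonal. The iid theorem follows as a corollary. The result holds for $d$-fold products with $s\lesssim n^d/\log^d(eN/n^d)$, and no matrix, random or deterministic, achieves a larger order. For independent columns we prove the lower RIP inequality for every centered sub-Gaussian distribution on the sphere. The upper inequality is false in that generality.
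\end{abstract}

\section{Introduction}
Covariance matching asks for the coefficients $x_u$ of a matrix $\sum_{u=1}^N x_u\av_u\av_u^\tp$ that is observed with noise, where $\av_1,\dots,\av_N$ are the columns of a known matrix $\Am\in\RR^{n\times N}$. The measurement matrix of this problem is the self Khatri-Rao product $\Am\odot\Am$, whose columns are ${\rm vec}(\av_u\av_u^\tp)$. In applications such as activity detection \cite{FHJC} the vector $x$ is sparse, and one hopes to recover far more than $n$ nonzero coefficients.

The RIP constant $\delta_s(X)$ of a matrix $X$ is the least $\delta$ such that
\begin{equation*}
(1-\delta)\|x\|_2^2\le\|Xx\|_2^2\le(1+\delta)\|x\|_2^2
\end{equation*}
for all $s$-sparse $x$. A small $\delta_{2s}$ guarantees stable and robust $\ell_1$-recovery \cite{FR}. For $\Am\odot\Am$ with iid sub-Gaussian $\Am$, Khanna and Murthy \cite{KM} obtained the RIP when $n\gtrsim s\log N$. Fengler and Jung \cite{FJ} considered the centered product with columns\footnote{Their normalization differs from ours by a factor $1+O(1/n)$.}
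\begin{equation}\label{eq:centered}
\cA_u:=\tfrac1n\,{\rm vec}(\av_u\av_u^\tp-\Id_n).
\end{equation}
Their main theorem \cite[Theorem 5]{FJ} states that for iid sub-Gaussian entries, $N\ge n^2$ and $n\gtrsim\log N$, the constant $\delta_s(\cA)$ is small with probability $1-C\exp(-cn)$ as long as
\begin{equation}\label{eq:FJ}
s\lesssim n^2/\log^2(eN/n^2).
\end{equation}
They also treat independent normalized columns with the convex concentration property. Versions for complex pilot sequences appear in \cite{FHJC,WLWY}, and singular values of products of several matrices with independent entries were estimated in \cite{Rud}.

The proofs of \eqref{eq:FJ} need two assumptions. The columns must be independent, so that the theorem of Adamczak et al.\ \cite{ALPT} applies, and each column must satisfy the Hanson-Wright inequality. The RIP of $\Am$ itself needs much less. It holds for independent isotropic sub-Gaussian rows, and for independent normalized isotropic sub-Gaussian columns, whatever the dependence inside a row or column \cite{Ver}. To our knowledge \eqref{eq:FJ} has not been established in either of these two models. We treat both.

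Subtracting the identity is not enough in the row model (Example~\ref{ex:erasure}), so we center by deleting the diagonal of $\av_u\av_u^\tp$. This can be done directly on the observed matrix, and it makes sense for products of any order. For $2\le d\le n$, the \emph{diagonal-free $d$-fold self KR product} is the $\binom nd\times N$ matrix
\begin{equation}\label{eq:Phi}
\Phi_{J,u}:=\binom nd^{-1/2}\prod_{j\in J}A_{ju},\qquad J\subset[n],\ |J|=d .
\end{equation}
For $d=2$ the two centerings are related by
\begin{equation}\label{eq:relation}
\cA^\tp\cA=\big(1-\tfrac1n\big)\Phi^\tp\Phi+\tfrac1{n^2}D^\tp D,\qquad D_{ju}:=A_{ju}^2-1 .
\end{equation}
Our results are the following.
\begin{enumerate}
\item If the rows of $\Am$ are independent, isotropic and sub-Gaussian, and $n\gtrsim\log N$, then $\Phi$ has the RIP whenever $s\log^d(eN/s)\lesssim n^d$. This is the main result, Theorem~\ref{thm:main}. The iid theorem of \cite{FJ} follows from the case $d=2$ (Corollary~\ref{cor:identity}).
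\item If the columns are independent, sub-Gaussian and of norm $\sqrt n$, then $\cA$ satisfies the lower RIP inequality in the range \eqref{eq:FJ} (Theorem~\ref{thm:columns}). This is enough for sparse recovery.
\item For $\log(eN)\le n$, the condition $s\log^d(eN/s)\lesssim n^d$ is necessary for the RIP of $\Phi$, whatever the matrix $\Am$ (Theorem~\ref{thm:converse}).
\end{enumerate}

A sub-Gaussian vector $\xi$ need not satisfy the Hanson-Wright inequality. We use instead the comparison theorem of van Handel \cite{vH} and the coupling of Hua, Song and Tudose \cite{HST}. They imply that $\xi\xi^\tp$ is a conditional average of a Gaussian chaos plus a random matrix of bounded operator norm. Gaussian convex domination has already been used to bound polynomials of sub-Gaussian vectors by Chen and Sanz-Alonso \cite{CS}. The point here is that the Gram matrix of a KR product is built from Hadamard products, in which the bounded matrices can be controlled on all supports at once.

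\begin{example}[Standard ensembles]
The row model contains matrices with independent, centered, unit-variance sub-Gaussian entries. It also contains rows that are uniform on the sphere of radius $\sqrt N$, and rows $U\epsilon$, where $UU^\tp=\Id_N$. Here and in the examples below, $\epsilon$ is a vector of independent uniform signs.
\end{example}

\begin{example}[Dependent signs]\label{ex:signs}
Let each row be a copy of $\xi=(\epsilon,\sigma\epsilon)\in\{\pm1\}^N$, where $\sigma$ is one further independent sign. This vector is isotropic and sub-Gaussian with an absolute constant. The quadratic form $\sum_{u\le N/2}\xi_u\xi_{u+N/2}=\sigma N/2$ violates any dimension-free Hanson-Wright inequality. As for every sign matrix, $D=0$ in \eqref{eq:relation}.
\end{example}

\begin{example}[Erased rows]\label{ex:erasure}
Let each row be a copy of $\sqrt2\beta\epsilon$, with $\beta$ uniform on $\{0,1\}$ and independent of $\epsilon$. Each row of $D$ is constant and equal to $\pm1$. A unit vector $x$ with $s$ equal nonzero entries therefore has $\|\cA x\|_2^2\ge s/n$, and $\cA$ has no RIP beyond order $2n$. Moreover $\Phi=0$ with probability at least $2^{-n}$. So the failure probability $\exp(-cn)$ is optimal in the row model, and even for a fixed $x$ it is far too large for a union bound over the $\binom Ns$ supports.
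\end{example}

\section{RIP for KR Products with Dependent Entries}
Let $\|Y\|_{\psi_2}=\inf\{K>0:\EE\exp(Y^2/K^2)\le2\}$. A random vector $\xi$ is \emph{$K$-sub-Gaussian} if $\EE\xi=0$ and $\|\langle\xi,v\rangle\|_{\psi_2}\le K$ for all unit vectors $v$. It is \emph{isotropic} if $\EE\xi\xi^\tp=\Id$, which forces $K\ge1$. We write $\|F\|$ and $\|F\|_F$ for the operator and Frobenius norms and $\circ$ for the entrywise product. For a random number or matrix, $\|F\|_{L_p}=(\EE\|F\|^p)^{1/p}$. The submatrix of $X$ with columns in $S$ is $X_S$, and $x_S$ is the vector $x$ with the entries outside $S$ set to zero. Constants $C,c>0$ may change from line to line and depend only on $d$ unless stated otherwise.

Throughout, $1\le s\le N$ and
\begin{equation*}
\ell:=\log(eN/s),\qquad\lambda:=\log(eN),\qquad\Lambda_t:=\sqrt s\,\ell^{d/2}+t^{d/2}.
\end{equation*}
Since $\lambda\le\ell(1+\log s)$, we have
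\begin{equation}\label{eq:lambda}
\lambda\le b\,\ell s^{1/b}\quad\text{for all }b\ge1,\qquad\text{and hence}\qquad(\lambda+t)^{d/2}\le C\Lambda_t .
\end{equation}
For a symmetric $N\times N$ matrix $F$ define the seminorm
\begin{equation*}
\omega_s(F):=\max\Big\{\Big|\sum_{u\ne w}x_ux_wF_{uw}\Big|:\ x\text{ is an $s$-sparse unit vector}\Big\}.
\end{equation*}
Then $\omega_s(F)\le2\|F\|$, and for every matrix $X$ with columns $X_u$,
\begin{equation}\label{eq:split}
\delta_s(X)\le\omega_s(X^\tp X)+\max_u\big|\|X_u\|_2^2-1\big| .
\end{equation}

\subsection{Independent Heavy-tailed Columns}
We begin with a bound for independent columns, which will be applied to Gaussian tensors. It is a variant of the results of \cite{ALPT,GLPT}, and the recursion over support sizes follows the idea of \cite{GLPT}. We include a proof because we need this form of the tail.

\begin{theorem}\label{thm:heavy}
Let $d\ge2$, and let $X$ have independent columns $X_1,\dots,X_N$ with $\|\langle X_u,y\rangle\|_{L_q}\le q^{d/2}\|y\|_2$ for all $y$ and all $q\ge2$. Put $M=\max_u\|X_u\|_2$. For every $t\ge1$, with probability at least $1-e^{-t}$,
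\begin{equation*}
\omega_s(X^\tp X)\le C\Lambda_t(M+\Lambda_t).
\end{equation*}
\end{theorem}
\begin{proof}
Write $\omega=\omega_s(X^\tp X)$ and $V=\max_{|S|\le s}\|X_S\|$, so that $V^2\le M^2+\omega$. Let $b(k,k')$ be the maximum of $\|X_S^\tp X_T\|$ over disjoint sets with $|S|\le k$ and $|T|\le k'$. It is symmetric and vanishes if $k=0$. For a uniformly random subset $I\subset[N]$,
\begin{equation*}
\sum_{u\ne w}x_ux_w\langle X_u,X_w\rangle=4\,\EE_I\langle Xx_I,Xx_{I^c}\rangle .
\end{equation*}
Hence $\omega\le2b(s,s)$.

Let $k$ run through the nonzero numbers $k_i=\lfloor2^{-i}s\rfloor$, $i\ge0$, and put
\begin{equation*}
\gamma_k=\frac k{4s},\qquad q_k=10\log(eN/k)+2+\frac{2t}k .
\end{equation*}
For each $T$ with $1\le|T|\le k$, fix a $\gamma_k$-net of the unit sphere of $\RR^T$ with at most $(12s/k)^k$ points $y$. The number of pairs $(T,y)$ is at most $(eN/k)^k(12s/k)^k\le(eN/k)^{4k}$. Call $u\notin T$ exceptional for $(T,y)$ if
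\begin{equation*}
|\langle X_u,Xy\rangle|>e\,q_k^{d/2}\|Xy\|_2 .
\end{equation*}
Given $X_T$, these events are independent, and each has probability at most $e^{-q_k}$ by Markov's inequality. So more than $k/2$ indices are exceptional with probability at most $(eN/k)^ke^{-kq_k/2}$. The sum over all $k$, $T$ and $y$ is at most $\sum_{k\ge1}e^{-k-t}\le e^{-t}$.

Suppose that none of these failures occurs. Splitting $S$ into its exceptional and its other indices gives, for $k'\le k$,
\begin{equation*}
b(k,k')\le(1-\gamma_k)^{-1}\Big(b(\lfloor k/2\rfloor,k')+e\sqrt k\,q_k^{d/2}V\Big).
\end{equation*}
Use this with $k'=k$ and then with $k'=\lfloor k/2\rfloor$ to pass from $b(k_i,k_i)$ to $b(k_{i+1},k_{i+1})$. Since $\sum_i\gamma_{k_i}\le1/2$, we have $\prod_i(1-\gamma_{k_i})^{-2}\le4$. Therefore
\begin{equation*}
b(s,s)\le8eV\sum_i\sqrt{k_i}\,q_{k_i}^{d/2}\le C\Lambda_tV .
\end{equation*}
The last step uses $k_i\le2^{-i}s$, $\log(eN/k_i)\le\ell+i+1$ and $\sum_ik_i^{(1-d)/2}\le C$. Thus $\omega\le C\Lambda_t(M+\sqrt\omega)$, which implies the claim.
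\end{proof}

\subsection{The Case of Independent Sub-Gaussian Rows}
We quote two results. Write $X\preceq_{\rm cx}Y$ if $\EE f(X)\le\EE f(Y)$ for all convex $f$, and let $g$ be a standard Gaussian vector of the appropriate dimension.

\begin{theorem}[Theorem 1.1 in \cite{vH} and Proposition 3.3 in \cite{HST}]\label{thm:coupling}
\mbox{}
\begin{enumerate}
\item[(a)] There is an absolute constant $c_0$ such that $\xi\preceq_{\rm cx}c_0Kg$ for every $K$-sub-Gaussian vector $\xi$.
\item[(b)] Let $X$ take finitely many values, with $X\preceq_{\rm cx}\rho g$ for some $\rho\in(0,1)$. Then $X$ and $g$ can be coupled so that $\EE[g\,|\,X]=X$ and, given any value of $X$, the law of $g$ has a smooth positive log-concave density with respect to the standard Gaussian measure.
\end{enumerate}
\end{theorem}

The following direct consequence takes the place of the Hanson-Wright inequality.

\begin{corollary}\label{cor:decomp}
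Let $\xi$ be $K$-sub-Gaussian and $L=2c_0K$. There are a coupling of $\xi$ with $g$ and a matrix $\Sigma=\Sigma(\xi)$ such that, almost surely,
\begin{equation}\label{eq:decomp}
\xi\xi^\tp=L^2\,\EE[gg^\tp-\Id\,|\,\xi]+\Sigma,\qquad0\preceq\Sigma\preceq L^2\Id .
\end{equation}
For symmetric $Q$ the matrix $Z=\xi\xi^\tp-\Sigma$ satisfies
\begin{align}
\|\langle Z,Q\rangle\|_{L_q}&\le2L^2q\|Q\|_F&&\text{for }q\ge2,\label{eq:Zmom}\\
\EE\exp\langle Z,Q\rangle&\le\exp(2L^4\|Q\|_F^2)&&\text{if }\|Q\|\le1/(4L^2).\label{eq:Zmgf}
\end{align}
\end{corollary}
\begin{proof}
Put $X=\xi/L$, so that $X\preceq_{\rm cx}g/2$. If $X$ takes finitely many values, use the coupling in (b). The Brascamp-Lieb inequality \cite{BL} says that a law with a log-concave density with respect to the standard Gaussian measure has covariance at most $\Id$. Hence
\begin{equation}\label{eq:cov}
\EE[g\,|\,X]=X,\qquad{\rm Cov}(g\,|\,X)\preceq\Id .
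\end{equation}
Equivalently, for all vectors $v$ and all bounded continuous $\phi\ge0$,
\begin{equation*}
\EE[(g-X)\phi(X)]=0,\qquad\EE\big[(\langle g-X,v\rangle^2-\|v\|_2^2)\phi(X)\big]\le0 .
\end{equation*}
For general $X$ let $X_k=\EE[X\,|\,\mathcal F_k]$, where the finite $\sigma$-fields $\mathcal F_k$ increase to $\sigma(X)$. Then $X_k\preceq_{\rm cx}g/2$ and $X_k\to X$ almost surely. The coupled pairs $(X_k,g)$ have uniformly bounded fourth moments. So a subsequence converges in law, and the last two relations pass to the limit. This gives \eqref{eq:cov} in general.

Now \eqref{eq:decomp} holds with $\Sigma=L^2(\Id-{\rm Cov}(g\,|\,X))$. By Jensen's inequality it suffices to verify \eqref{eq:Zmom} and \eqref{eq:Zmgf} for $L^2(gg^\tp-\Id)$. The first follows from Gaussian hypercontractivity. The second follows by diagonalizing $Q$, since $\EE\exp(\mu(g_1^2-1))\le\exp(2\mu^2)$ for $|\mu|\le1/4$.
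\end{proof}

To control the matrices $\Sigma$ we use two matrix concentration inequalities, stated in the form obtained by integrating their tails.

\begin{theorem}[Theorems 1.3 and 1.5 in \cite{Tropp}]\label{thm:tropp}
Let $p\ge1$. All matrices below are $N\times N$.
\begin{enumerate}
\item[(a)] If $Y_1,\dots,Y_n$ are independent, symmetric and centered with $\|Y_j\|\le b$, then $\|\sum_jY_j\|_{L_p}\le Cb\sqrt{n(p+\lambda)}$.
\item[(b)] If the $Y_k$ are fixed and the $g_k$ are independent standard Gaussian variables, then $\|\sum_kg_kY_k\|_{L_p}\le C\sigma\sqrt{p+\lambda}$, where $\sigma^2=\max\{\|\sum_kY_kY_k^\tp\|,\|\sum_kY_k^\tp Y_k\|\}$.
\end{enumerate}
\end{theorem}

The next theorem is the main step.

\begin{theorem}\label{thm:hadamard}
Let $\xi_1,\dots,\xi_n\in\RR^N$ be independent, isotropic and $K$-sub-Gaussian. Let $I_1,\dots,I_d\subset[n]$ be disjoint and $R_i=\sum_{j\in I_i}(\xi_j\xi_j^\tp-\Id)$. If $p\ge1$, $p+\lambda\le n$ and $\Lambda_p\le n^{d/2}$, then
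\begin{equation*}
\|\omega_s(R_1\circ\dots\circ R_d)\|_{L_p}\le CK^{2d}n^{d/2}\Lambda_p .
\end{equation*}
\end{theorem}
\begin{proof}
We may assume that no $I_i$ is empty. Put $q=p+\lambda$. Take independent pairs $(\xi_j,g_j)$ and matrices $\Sigma_j$ as in Corollary~\ref{cor:decomp}, and set
\begin{equation*}
H_i=\sum_{j\in I_i}(g_jg_j^\tp-\Id),\qquad E_i=\sum_{j\in I_i}(\Sigma_j-\Id).
\end{equation*}
The $g_j$ are conditionally independent given $\xi_1,\dots,\xi_n$, and the sets $I_i$ are disjoint. So \eqref{eq:decomp} gives
\begin{equation*}
R_1\circ\dots\circ R_d=\EE\big[(L^2H_1+E_1)\circ\dots\circ(L^2H_d+E_d)\,\big|\,\xi_1,\dots,\xi_n\big].
\end{equation*}
By Jensen's inequality it suffices to bound each of the $2^d$ terms of the expanded product. Within each term the $d$ factors are independent.

\emph{The purely Gaussian term.} Off the diagonal, $H_1\circ\dots\circ H_d$ equals $X^\tp X$, where
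\begin{equation*}
X_u=(g_{ju})_{j\in I_1}\otimes\dots\otimes(g_{ju})_{j\in I_d}.
\end{equation*}
These vectors are independent and isotropic, and their marginals are Gaussian polynomials of degree $d$. By hypercontractivity they satisfy the hypothesis of Theorem~\ref{thm:heavy}. For $t\ge1$, Gaussian concentration and \eqref{eq:lambda} give
\begin{equation*}
M\le\Big(\sqrt n+\sqrt{2t+2\log(dN)}\Big)^d\le C(n^{d/2}+\Lambda_t)
\end{equation*}
with probability at least $1-e^{-t}$. So $\omega_s(X^\tp X)\le C\Lambda_t(n^{d/2}+\Lambda_t)$ with probability at least $1-2e^{-t}$, for every $t\ge1$. Integration yields
\begin{equation*}
\|\omega_s(H_1\circ\dots\circ H_d)\|_{L_p}\le C\Lambda_p(n^{d/2}+\Lambda_p)\le Cn^{d/2}\Lambda_p .
\end{equation*}

\emph{Terms with a factor $E_i$.} These are small even in the full operator norm. Taking expectations in \eqref{eq:decomp} shows $\EE\Sigma_j=\Id$, and so $\|\Sigma_j-\Id\|\le L^2$. Theorem~\ref{thm:tropp}(a) gives
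\begin{equation}\label{eq:E}
\|E_i\|_{L_p}\le CL^2\sqrt{nq}.
\end{equation}
We also need the following estimate of masked covariance type (compare \cite{LV,CGT}): for every fixed $N\times N$ matrix $F$,
\begin{equation}\label{eq:mask}
\|F\circ H_i\|_{L_p}\le C\sqrt{nq}\,\|F\| .
\end{equation}
To prove it, let $G$ have the rows $g_j^\tp$, $j\in I_i$, and let $G'$ be an independent copy. Then $H_i=\EE_{G'}(G^\tp G-{G'}^\tp G')$. The matrices $U=(G+G')/\sqrt2$ and $W=(G-G')/\sqrt2$ are independent standard Gaussian matrices, and $G^\tp G-{G'}^\tp G'=U^\tp W+W^\tp U$. Hence
\begin{equation*}
\|F\circ H_i\|_{L_p}\le2\|F\circ(U^\tp W)\|_{L_p}.
\end{equation*}
Let $f_u^\tp$ and $w_j^\tp$ be the rows of $F$ and $W$, and let $\mu$ be the largest column norm of $W$. Then $F\circ(U^\tp W)=\sum_{j,u}U_{ju}Y_{ju}$ with $Y_{ju}=e_u(f_u\circ w_j)^\tp$. The matrix $\sum_{j,u}Y_{ju}Y_{ju}^\tp$ is diagonal, with $u$th entry at most $\mu^2\|f_u\|_2^2\le\mu^2\|F\|^2$. By the Schur product theorem,
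\begin{equation*}
\sum_{j,u}Y_{ju}^\tp Y_{ju}=(F^\tp F)\circ(W^\tp W)\preceq\|F\|^2\,\Id\circ(W^\tp W)\preceq\mu^2\|F\|^2\Id .
\end{equation*}
Apply Theorem~\ref{thm:tropp}(b) given $W$. Since $\|\mu\|_{L_p}\le C(\sqrt n+\sqrt q)\le C\sqrt n$, this proves \eqref{eq:mask}.

Now take a term with at least one factor $E_i$. Bound the product of its factors $E_i$ by \eqref{eq:E}, independence and Schur's inequality $\|F\circ F'\|\le\|F\|\|F'\|$. Then attach the factors $L^2H_i$ one at a time, applying \eqref{eq:mask} conditionally on the previous factors. The $L_p$ norm of the term is at most $CL^{2d}(nq)^{d/2}$. Since $q^{d/2}\le C\Lambda_p$ by \eqref{eq:lambda} and $\omega_s(F)\le2\|F\|$, the theorem follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $2\le d\le n$. Let the rows of $\Am\in\RR^{n\times N}$ be independent, isotropic and $K$-sub-Gaussian, and let $\Phi$ be given by \eqref{eq:Phi}. If $t\ge1$ and
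\begin{equation*}
\varepsilon:=\sqrt{\frac{s\log^d(eN/s)}{n^d}}+\sqrt{\frac{\log(eN)+t}{n}}\le1,
\end{equation*}
then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:main}
\delta_s(\Phi)\le CK^{2d}\varepsilon .
\end{equation}
In particular, let $N\ge n^d$, $\delta\in(0,1)$ and $\theta=c\,\delta^2K^{-4d}$. Then $\delta_s(\Phi)<\delta$ with probability at least $1-2\exp(-\theta n)$ provided that
\begin{equation}\label{eq:range}
s\le\frac{\theta n^d}{\log^d\big(eN/(\theta n^d)\big)}\qquad\text{and}\qquad\log(eN)\le\theta n .
\end{equation}
The constants $C,c>0$ depend only on $d$.
\end{theorem}
\begin{proof}
Color the elements of $[n]$ independently and uniformly with $r$ colors, and let $I_1,\dots,I_r$ be the color classes. A fixed $r$-set receives all colors with probability $r!/r^r$. Hence, for $y\in\RR^n$,
\begin{equation}\label{eq:color}
P_r(y):=\sum_{|J|=r}\prod_{j\in J}y_j=\frac{r^r}{r!}\,\EE_{\rm col}\prod_{i=1}^r\sum_{j\in I_i}y_j .
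\end{equation}
Take $r=d$ and $y_j=A_{ju}A_{jw}$ for $u\ne w$. This shows that, off the diagonal, $\Phi^\tp\Phi$ equals
\begin{equation*}
\binom nd^{-1}\frac{d^d}{d!}\,\EE_{\rm col}\,R_1\circ\dots\circ R_d,
\end{equation*}
where the $R_i$ are formed from the rows of $\Am$. Since $\varepsilon\le1$, we have $t+\lambda\le n$ and $\Lambda_t\le\varepsilon n^{d/2}$. Theorem~\ref{thm:hadamard} with $p=t$, Minkowski's inequality and $\binom nd\ge(n/d)^d$ give $\|\omega_s(\Phi^\tp\Phi)\|_{L_t}\le CK^{2d}\varepsilon$. By Markov's inequality, $\omega_s(\Phi^\tp\Phi)\le CK^{2d}\varepsilon$ with probability at least $1-e^{-t}$.

For the column norms, fix $u$ and put $\eta_j=A_{ju}^2-1$. Expanding $\prod_{j\in J}(1+\eta_j)$ gives
\begin{equation*}
\|\Phi_u\|_2^2-1=\sum_{r=1}^d\binom dr\binom nr^{-1}P_r(\eta).
\end{equation*}
The $\eta_j$ are independent, centered and sub-exponential with norm at most $CK^2$. For $q=\lambda+t\le n$, Bernstein's inequality gives $\|\sum_{j\in I}\eta_j\|_{L_q}\le CK^2\sqrt{nq}$ for every $I\subset[n]$. By \eqref{eq:color} and independence, $\|P_r(\eta)\|_{L_q}\le CK^{2r}(nq)^{r/2}$. So $\|\Phi_u\|_2^2-1$ has $L_q$ norm at most $CK^{2d}\sqrt{q/n}$. By Markov's inequality and a union bound, $\max_u|\|\Phi_u\|_2^2-1|\le CK^{2d}\varepsilon$ except with probability $Ne^{-q}\le e^{-t}$. Now \eqref{eq:main} follows from \eqref{eq:split}.

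For the last statement take $c\le1$, and put $m=\theta n^d$, $\lambda_0=\log(eN/m)\ge1$ and $\rho=m/(s\lambda_0^d)\ge1$. Then
\begin{equation*}
\ell=\lambda_0+d\log\lambda_0+\log\rho\le d(d+1)\lambda_0\rho^{1/d},
\end{equation*}
so $s\ell^d\le Cm$. With $t=\theta n\ge1$ we get $\varepsilon\le C\sqrt\theta$. It remains to choose $c$ small enough.
\end{proof}

The centering \eqref{eq:centered} works as well when the moduli of the entries are independent. The signs within a row may still be dependent.

\begin{corollary}\label{cor:identity}
Let $d=2$ in Theorem~\ref{thm:main}, and suppose in addition that the variables $|A_{ju}|$ are independent. Then both conclusions hold for $\cA$ in place of $\Phi$, with failure probabilities $5e^{-t}$ and $5\exp(-\theta n)$.
\end{corollary}
\begin{proof}
The matrix $D$ in \eqref{eq:relation} has independent centered entries with sub-exponential norm at most $CK^2$. By Bernstein's inequality, Theorem~\ref{thm:heavy} applies to $D/(CK^2)$. By the same inequality and union bounds, with probability at least $1-2e^{-t}$,
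\begin{equation*}
\max_u\|D_u\|_2^2\le\max_{j,u}|D_{ju}|\cdot\max_u\sum_j|D_{ju}|\le CK^4(\lambda+t+\log n)\,n\le CK^4\varepsilon n^2 .
\end{equation*}
Since $\Lambda_t\le\varepsilon n$, Theorem~\ref{thm:heavy} then gives $\omega_s(D^\tp D)\le CK^4\varepsilon n^2$ outside a further event of probability $e^{-t}$. Thus $\|Dx\|_2^2\le CK^4\varepsilon n^2$ for all $s$-sparse unit $x$. Combine this with \eqref{eq:relation}, \eqref{eq:main} and $1/n\le\varepsilon$.
\end{proof}

\begin{remark}
For iid entries and fixed $\delta$ and $K$, Corollary~\ref{cor:identity} is \cite[Theorem 5]{FJ}. It also covers every sign matrix with independent isotropic sub-Gaussian rows, such as Example~\ref{ex:signs}. Without the assumption on the moduli, the lower RIP inequality still holds for $\cA$ and for $\frac1n\Am\odot\Am$, because both Gram matrices dominate $(1-\frac1n)\Phi^\tp\Phi$. The rows must be sub-Gaussian as vectors, so partial Fourier matrices are not covered.
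\end{remark}

\subsection{Sub-Gaussian Columns on the Sphere}
We now let the columns be independent with norm $\sqrt n$, and drop the convex concentration property required in \cite{FJ}. The upper RIP inequality can then fail. Let $\av_u$ be $\sqrt2(\epsilon,0)$ or $\sqrt2(0,\epsilon)$ with equal probability, where $\epsilon$ is uniform on $\{\pm1\}^{n/2}$. This vector is isotropic and sub-Gaussian. For $s\le N/2$ some $s$ columns are of the same type, and the unit vector with equal entries on them has $\|\cA x\|_2^2\ge s/n$. The lower inequality survives in the whole range \eqref{eq:FJ}, even without isotropy.

\begin{theorem}\label{thm:columns}
Let $\av_1,\dots,\av_N\in\RR^n$ be independent and $K$-sub-Gaussian with $\|\av_u\|_2^2=n$. Let $t\ge1$ and $\Lambda:=\sqrt s\log(eN/s)+t\le n$. With probability at least $1-3e^{-t}$, all $s$-sparse $x$ satisfy
\begin{equation*}
\|\cA x\|_2^2\ge\big(1-C_K\Lambda/n\big)\|x\|_2^2,
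\end{equation*}
where $C_K$ depends only on $K$.
\end{theorem}
\begin{proof}
In this proof constants depend on $K$. Take $\Sigma_u=\Sigma_u(\av_u)$ from Corollary~\ref{cor:decomp}, and put $Z_u=\av_u\av_u^\tp-\Sigma_u$ and $B_u=\Sigma_u-\Id$. Write $Zx=\sum_ux_uZ_u$ and $Bx=\sum_ux_uB_u$, so that $n\|\cA x\|_2=\|Zx+Bx\|_F$. From $\|\Sigma_u\|\le C$ and $\|\av_u\|_2^2=n$ we get
\begin{equation}\label{eq:det}
\|B_u\|\le C,\qquad\|B_u\|_F^2\le Cn,\qquad|\langle Z_u,B_u\rangle|\le Cn,\qquad\big|\|Z_u\|_F^2-n^2\big|\le Cn .
\end{equation}
By \eqref{eq:Zmom} and Theorem~\ref{thm:heavy} with $d=2$, with probability at least $1-e^{-t}$ all $s$-sparse unit $x$ satisfy $\|Zx\|_F^2\ge n^2-Cn\Lambda$. We show that with probability at least $1-2e^{-t}$ they also satisfy
\begin{equation}\label{eq:cross}
|\chi(x)|\le C\Lambda(\|Bx\|_F+n),\qquad\text{where }\chi(x):=\sum_{u\ne w}x_ux_w\langle Z_u,B_w\rangle .
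\end{equation}
This proves the theorem, because then
\begin{equation*}
\|Zx+Bx\|_F^2\ge n^2-Cn\Lambda-C\Lambda\|Bx\|_F+\|Bx\|_F^2\ge n^2-C'n\Lambda .
\end{equation*}

Put $r=\lceil s/n\rceil$ and $k=\lceil n/\lambda\rceil$. By \eqref{eq:lambda} with $b=2$ we have $\lambda\le2\Lambda\le2n$, so $k\lambda\le3n$. With $b=6$ we get
\begin{equation}\label{eq:rk}
\frac{r\lambda}{\sqrt k}\le\lambda+s\Big(\frac\lambda n\Big)^{3/2}\le\lambda+C\sqrt s\Big(\frac{\sqrt s\,\ell}n\Big)^{3/2}\le C\Lambda .
\end{equation}
Let $\mathcal M$ be the set of vectors $z=\frac{2\sqrt s}r(v_1+\dots+v_r)$ with $v_i\in\{0,\pm e_1,\dots,\pm e_N\}$. Then $|\mathcal M|\le e^{2r\lambda}$ and $\|z\|_1\le2\sqrt s$.

\emph{Small sets.} With probability at least $1-e^{-n}\ge1-e^{-t}$,
\begin{equation}\label{eq:small}
\sum_{u\in J}\langle Z_u,B_w\rangle^2\le Cn^2\qquad\text{for all $w$ and all $J\not\ni w$ with }|J|\le k .
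\end{equation}
Indeed, fix $w$, $J$ and a unit vector $y\in\RR^J$, and condition on $\av_w$. By \eqref{eq:Zmgf} and \eqref{eq:det}, $\EE\exp(c\sum_{u\in J}y_u\langle Z_u,B_w\rangle)\le e^n$ for a small $c$. With $y$ in a $\frac12$-net there are at most $N(eN)^k5^k\le e^{12n}$ triples $(w,J,y)$. Markov's inequality and a union bound give \eqref{eq:small}.

\emph{Order statistics.} Put $q_i=\log(eN/i)+1+(2r\lambda+t)/i$ for $i\le s$. Fix $z\in\mathcal M$ and condition on the columns in its support. By \eqref{eq:Zmom}, the probability that at least $i$ indices $u\notin{\rm supp}\,z$ satisfy $|\langle Z_u,Bz\rangle|>Cq_i\|Bz\|_F$ is at most $\binom Nie^{-iq_i}\le e^{-i-2r\lambda-t}$. So with probability at least $1-e^{-t}$ this happens for no $z\in\mathcal M$ and no $i\le s$.

Fix a realization in both events. Let $z\in\mathcal M$, and let $S$ be disjoint from ${\rm supp}\,z$ with $|S|\le s$. Bound the $k$ largest of the numbers $|\langle Z_u,Bz\rangle|$, $u\in S$, by \eqref{eq:small} and the triangle inequality, and the others by the order statistics. This gives
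\begin{equation}\label{eq:z}
\Big(\sum_{u\in S}\langle Z_u,Bz\rangle^2\Big)^{1/2}\le Cn\|z\|_1+C\|Bz\|_F\Big(\sum_{k<i\le s}q_i^2\Big)^{1/2}\le C\Lambda(n+\|Bz\|_F),
\end{equation}
where we used $\sum_{i\le s}\log^2(eN/i)\le Cs\ell^2$, $\sum_{i>k}i^{-2}\le1/k$ and \eqref{eq:rk}.

\emph{Sampling.} We pass from $\mathcal M$ to an arbitrary $s$-sparse unit $x$ by Maurey's empirical method \cite{Pisier}. Choose $I\subset[N]$ uniformly at random. Given $I$, draw $v_1,\dots,v_r$ independently, equal to ${\rm sign}(x_w)e_w$ with probability $|x_w|/\sqrt s$ for $w\notin I$, and equal to $0$ otherwise. The resulting $z\in\mathcal M$ is supported outside $I$, and $\EE[z\,|\,I]=2x_{I^c}$. Averaging over $I$ and $z$ only, we get $\chi(x)=2\,\EE\langle Zx_I,Bz\rangle$ and
\begin{equation*}
\EE\|Bz\|_F^2\le\|Bx\|_F^2+\sum_wx_w^2\|B_w\|_F^2+\frac{4s}r\max_w\|B_w\|_F^2\le\|Bx\|_F^2+Cn^2 .
\end{equation*}
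Now \eqref{eq:cross} follows from \eqref{eq:z} with $S=I\cap{\rm supp}\,x$ and the Cauchy-Schwarz inequality.
\end{proof}

\begin{remark}
The lower inequality is enough for recovery, by Oliveira's transfer argument \cite{Oli}. Let $s\ge2$ and $\delta=C_K\Lambda/n$. The quadratic form of $\cA^\tp\cA-(1-\delta)\Id$ is nonnegative on $s$-sparse vectors, and the diagonal entries of this matrix are at most $\delta$. For any $x\ne0$, evaluate the form at the mean of $s$ independent vectors, each equal to $\|x\|_1{\rm sign}(x_u)e_u$ with probability $|x_u|/\|x\|_1$. Taking expectations gives
\begin{equation*}
\|\cA x\|_2^2\ge(1-\delta)\|x\|_2^2-\frac\delta{s-1}\|x\|_1^2\qquad\text{for all }x\in\RR^N .
\end{equation*}
For small $\delta$ this implies the $\ell_2$-robust null space property of order $s$, and hence stable and robust $\ell_1$-recovery \cite[Section 4.3]{FR}. The same holds for $\frac1n\Am\odot\Am$, since $\cA x$ is the traceless part of $\frac1n(\Am\odot\Am)x$.
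\end{remark}

\subsection{Optimality among All Matrices}
Finally, no choice of $\Am$ improves the sparsity range of Theorem~\ref{thm:main} by more than a constant factor.

\begin{theorem}\label{thm:converse}
Let $2\le d\le n$ and $\log(eN)\le n$. If $\Am\in\RR^{n\times N}$ is any matrix with $\delta_s(\Phi)\le1/2$, then $s\log^d(eN/s)\le Cn^d$.
\end{theorem}
\begin{proof}
Put $\kappa=d!/d^d$ and $q=\frac1d\log(\kappa N/(2s))\le n$. If $q<1$, then $\ell\le C$, and $s\le\binom nd$ because any $s$ columns of $\Phi$ are linearly independent. So let $q\ge1$, in which case $\ell\le Cq$.

Take a random coloring $I_1,\dots,I_d$ as in \eqref{eq:color} and independent uniform unit vectors $v_1,\dots,v_d\in\RR^n$. Define $y_J=\prod_i(v_i)_{j_i}$ if $J=\{j_1,\dots,j_d\}$ with $j_i\in I_i$, and $y_J=0$ otherwise. Then $\|y\|_2\le1$ and
\begin{equation*}
\langle\Phi_u,y\rangle=\binom nd^{-1/2}\prod_{i=1}^d\langle(\av_u)_{I_i},v_i\rangle .
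\end{equation*}
The number $h_u=\binom nd^{-1}\prod_i\|(\av_u)_{I_i}\|_2^2$ lies in $[0,\|\Phi_u\|_2^2]$ and has mean $\kappa\|\Phi_u\|_2^2$. Since $\|\Phi_u\|_2^2\ge1/2$, it follows that $\PP(h_u\ge\kappa/4)\ge\kappa/2$.

For a uniform unit vector $v$ we have $\PP(\langle e_1,v\rangle^2\ge cq/n)\ge e^{-q}$. To see this, write $v=g/\|g\|_2$ and intersect the independent events $\{g_1^2\ge c'q\}$ and $\{\sum_{j\ge2}g_j^2\le4n\}$. For a small absolute $c'$, their probabilities are at least $\frac43e^{-q}$ and $\frac34$. By rotation invariance and independence,
\begin{equation*}
\PP\big(\langle\Phi_u,y\rangle^2\ge c(q/n)^d\big)\ge\frac\kappa2e^{-dq}=\frac sN\qquad\text{for every }u .
\end{equation*}
Hence for some realization of $y$ this event occurs for all $u$ in a set $S$ of size $s$. Therefore
\begin{equation*}
\tfrac32\ge\|\Phi_S\|^2\ge\|\Phi_S^\tp y\|_2^2\ge cs(q/n)^d,
\end{equation*}
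and the claim follows from $\ell\le Cq$.
\end{proof}

\end{document}
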